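# A short proof of the greedy guarantees for categorical space-filling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Malherbe et al. (2024) is that two greedy algorithms on the Boolean hypercube are within a factor two of optimal: GAC for the decrease in average covering, and GIPPR for the packing and covering radii. We prove both guarantees from the definitions, with the same constants and for every dimension and design size. For GAC, we match the $n$ optimal points with the $n-1$ greedy steps by using the last step twice. The guarantee then follows from one telescoping sum, without the supermodularity lemma, recurrence and numerical estimate of the original proof. For GIPPR, we only condense the classical argument of Gonzalez and claim no new idea.

## 1. Introduction

Choosing a few representative items from a large categorical space is a basic task in experimental design. Exact optimization quickly becomes too expensive, so designs are often built one point at a time, and one wants to know how much is lost. Malherbe et al. (2024) answer this question in their Theorem 4.3, for the GIPPR algorithm, and their Theorem 4.7, for the GAC algorithm. This paper looks for the simplest route to these two statements. Its content is as follows:

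1. we prove the GAC guarantee by adding $n$ instances of one elementary inequality (Theorem 3.2), which is simpler than the earlier proofs known to us (Remark 3.3);
2. we read both GIPPR guarantees off one chain of inequalities (Theorem 3.1), which shortens the original proof but is still the classical argument;
3. we show that the same GAC proof gives the guarantee in expectation when each step examines only a random sample of candidates, however small (Proposition A.1).

No external result is used in the proofs.

**Related continuous works.** Pronzato & Zhigljavsky (2021, Theorem 3.2) prove both radius guarantees for farthest-point designs from a pigeonhole lemma and an inductively proved identity. They note that their proof covers discrete sets. Our proof of Theorem 3.1 is theirs with the induction removed. Greedy minimization of the mean distance is studied by Nogales Gómez et al. (2021) through submodularity, and by Luschgy & Pagès (2015), who compare a greedy step with a random one, as we do in Proposition A.1.

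**Related discrete works.** The factor two for the covering radius is due to Gonzalez (1985); for the packing radius, see also Ravi et al. (1994). Minimizing the average covering is a facility location problem. The standard greedy analysis (Cornuéjols et al., 1977; Nemhauser et al., 1978) shows that each step closes a fraction $1/n$ of the remaining gap. Barman & Fawzi (2018, Section 3.1) start this recurrence from a one-point solution in the setting of channel coding, which is the calculation that Malherbe et al. make for GAC.

The argument closest to ours is the classical factor $1/2$ for matroid constraints (Fisher et al., 1978), which charges each optimal element to its own greedy step; Kleinberg et al. (2022) give a recent variant. We borrow this charging idea. It does not apply as it stands, since GAC makes one step fewer than there are optimal points. Our addition is the observation that the last step can be charged twice at no cost, because the extra term cancels.

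## 2. Categorical designs: setting and diversity measures

### 2.1. Problem statement and notations

**Setup.** Let $\mathcal X=\{0,1\}^d$. A design of size $n$ is a tuple $D_n=(x_1,\dots,x_n)\in\mathcal X^n$. Its prefix of length $t$ is $D_t$, and $D_t\cup\{x\}$ is that prefix with $x$ appended.

**Notations.** The Hamming distance $d_H(x,y)$ counts the coordinates where $x$ and $y$ disagree, and $d_H(x,D_n)=\min_i d_H(x,x_i)$. We write $u_+=\max(u,0)$ and use $\oplus$ for coordinatewise addition modulo 2. The random point $X$ is uniform on $\mathcal X$.

### 2.2. Diversity measures

**Definition 2.1. (Packing Radius).** For $n\ge2$, let $\mathtt{PR}(D_n)=\frac12\min_{i<j}d_H(x_i,x_j)$. Its maximum over $\mathcal X^n$ is $\mathtt{PR}_n^*$.

As in the proofs of Malherbe et al., the minimum runs over pairs of indices, so a design with a repeated point has packing radius zero.

**Definition 2.2. (Covering Radius).** Let $\mathtt{CR}(D_n)=\max_{x\in\mathcal X}d_H(x,D_n)$. Its minimum over $\mathcal X^n$ is $\mathtt{CR}_n^*$.

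**Definition 2.3. (Average Covering).** Let $\mathtt{AC}(D_n)=\mathbb E[d_H(X,D_n)]$. Its minimum over $\mathcal X^n$ is $\mathtt{AC}_n^*$.

Each coordinate of $X$ disagrees with that of a fixed point with probability $1/2$. Every one-point design therefore has average covering $\mathtt{AC}_1^*=d/2$.

## 3. Approximation guarantees for the greedy algorithms

Both algorithms draw $x_1$ at random. The theorems below hold for every value of $x_1$ and every way of breaking ties. Their proofs are in Appendix A.2.

### 3.1. The GIPPR algorithm and the packing and covering radii

**Algorithm statement.** Given $D_t$, GIPPR maximizes $s$ over $(z,s)\in\mathcal X\times\{0,\dots,d\}$ subject to

$$s+\sum_{k=1}^d(2x_i^k-1)z^k\le\sum_{k=1}^d x_i^k\qquad(1\le i\le t),$$

and appends an optimal $z$. Since $d_H(z,x_i)=\sum_k(x_i^k+z^k-2x_i^kz^k)$, the $i$-th constraint says that $s\le d_H(z,x_i)$. The rule is thus

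$$x_{t+1}\in\arg\max_{x\in\mathcal X}d_H(x,D_t).\tag{1}$$

**Theoretical analysis.** The following is Theorem 4.3 of Malherbe et al.

**Theorem 3.1. (Guarantees for GIPPR).** *For every $n\ge2$, a design built by (1) satisfies*

$$\mathtt{CR}_n^*\le\mathtt{CR}(D_n)\le2\,\mathtt{CR}_n^*\qquad\text{and}\qquad\tfrac12\,\mathtt{PR}_n^*\le\mathtt{PR}(D_n)\le\mathtt{PR}_n^*.$$

Both statements hold because $\mathtt{PR}(D_{t+1})$, $\mathtt{PR}_{t+1}^*$ and $\mathtt{CR}_t^*$ all lie between $\mathtt{CR}(D_t)/2$ and $\mathtt{CR}(D_t)$.

### 3.2. The GAC algorithm and the average covering

**Algorithm statement.** Given $D_t$, GAC appends

$$x_{t+1}\in\arg\min_{x\in\mathcal X}\mathtt{AC}(D_t\cup\{x\}).\tag{2}$$

**Theoretical analysis.** The following is Theorem 4.7 of Malherbe et al.

**Theorem 3.2. (Guarantee for GAC).** *For every $n\ge1$, a design built by (2) satisfies*

$$\frac{\mathtt{AC}_1^*-\mathtt{AC}_n^*}{2}\le\mathtt{AC}_1^*-\mathtt{AC}(D_n)\le\mathtt{AC}_1^*-\mathtt{AC}_n^*.$$

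The idea is to measure the optimal points against the penultimate design $D_{n-1}$. Every greedy step gains at least as much as any one of these points would gain if added to $D_{n-1}$. When we add up the steps and count the last one twice, $\mathtt{AC}(D_{n-1})$ appears on both sides and cancels. What remains is the theorem.

*Remark 3.3.* **(Comparison with earlier proofs).** The proof of Malherbe et al. has four stages:

1. show that $\mathtt{AC}$ is supermodular;
2. deduce that the gap to the optimum is at most $n$ times the next gain;
3. solve the resulting recurrence;
4. invoke $(1-1/n)^{n-1}\le1/2$.

The route of Barman & Fawzi reaches stage 2 directly, but still needs stages 3 and 4 to give the theorem. Our proof is a single calculation of about the size of stage 2, and it ends at the theorem itself. It does not recover the intermediate constant $1-(1-1/n)^{n-1}$ of the recurrence, which for $n\ge3$ exceeds the stated $1/2$.

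One-to-one charging gives only $2\,\mathtt{AC}(D_n)\le\mathtt{AC}_1^*+\mathtt{AC}_{n-1}^*$, where the optimum has the wrong size. Treating $x_1$ as a greedy step from the value $\mathtt{AC}(\emptyset)=d$ gives $2\,\mathtt{AC}(D_n)\le d+\mathtt{AC}_n^*$, which every design satisfies. One could repair the count by translating an optimal design so that it contains $x_1$, but this adds an invariance argument that the double charge avoids.

*Remark 3.4.* **(Other spaces).** The proof shows that

$$2\,\mathtt{AC}(D_n)\le\mathtt{AC}(D_1)+\mathtt{AC}_n^*\tag{3}$$

without using any property of the distance or of the law of $X$. Hence (3) also holds for non-binary variables, arbitrary costs and non-uniform populations on a finite space. In this generality equality can occur. For $X$ uniform on $\{01,10\}\subset\{0,1\}^2$ and $x_1=00$, we have $\mathtt{AC}(D_1)=1$, $\mathtt{AC}(D_2)=1/2$ and $\mathtt{AC}_2^*=0$.

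## 4. Discussion and Conclusion

Both guarantees follow from the greedy rules in a few lines. For GAC, the double charge removes most of the earlier argument. For GIPPR, the saving is only in presentation, and we found nothing essentially simpler than Gonzalez's use of the pigeonhole principle.

Malherbe et al. also state bounds on the optimal radii in their Proposition 3.2. Neither guarantee depends on them, and they cannot be reproved as printed. For $d=3$ and $n=4$, their upper bound reads $\mathtt{CR}_4^*\le1-\frac12\log_23<1$, whereas any four-point design omits a vertex and so has covering radius at least 1.

## Impact Statement

This work concerns the proofs of existing guarantees. We foresee no societal effect beyond those of the algorithms themselves.

## A. Supplementary material for Section 3

### A.1. Additional results

The next statement is a by-product of the proof of Theorem 3.2. Neither theorem relies on it.

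**Proposition A.1. (Sampled candidates).** *Fix $M\ge1$. Suppose that each step of (2) minimizes the exact value of $\mathtt{AC}$ over $M$ fresh independent uniform candidates, in place of all of $\mathcal X$. Then, for every $n\ge1$,*

$$\mathtt{AC}_1^*-\mathbb E[\mathtt{AC}(D_n)]\ge\frac{\mathtt{AC}_1^*-\mathtt{AC}_n^*}{2}.$$

For this variant, Malherbe et al. (Appendix D.5) quote the factor $1/2-e^{-nM/2^d}$, following Mirzasoleiman et al. (2015). The exponential term can thus be dropped. The case $M=1$ is a purely random design, and is analogous to the random coding bound of Barman & Fawzi (2018, Theorem 3.1).

### A.2. Proofs of the results

**Proof of Theorem 3.1.** Continue rule (1) for one more step. For $1\le t\le n$, we claim that

$$\tfrac12\,\mathtt{CR}(D_t)\le\mathtt{PR}(D_{t+1})\le\mathtt{PR}_{t+1}^*\le\mathtt{CR}_t^*\le\mathtt{CR}(D_t).$$

The first inequality holds because, for $i<j\le t+1$,

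$$d_H(x_i,x_j)\ge d_H(x_j,D_{j-1})=\mathtt{CR}(D_{j-1})\ge\mathtt{CR}(D_t).$$

For the third, cover $\mathcal X$ by $t$ balls of radius $\mathtt{CR}_t^*$. Among any $t+1$ points, two share a ball and are therefore at distance at most $2\,\mathtt{CR}_t^*$. The other two inequalities hold by definition. Taking $t=n$ gives the covering bounds, and taking $t=n-1$ gives the packing bounds. ∎

**Proof of Theorem 3.2.** The upper bound holds by the definition of $\mathtt{AC}_n^*$, and all terms vanish when $n=1$. Let $n\ge2$, write $a_t=\mathtt{AC}(D_t)$, and let $(y_1,\dots,y_n)$ be an optimal design.

Appending a point $y$ to $D_t$ lowers $d_H(X,D_t)$ by $(d_H(X,D_t)-d_H(X,y))_+$. For $t\le n-1$ we have $d_H(X,D_t)\ge d_H(X,D_{n-1})$, so rule (2) gives, for every $y\in\mathcal X$,

$$a_t-a_{t+1}\ \ge\ \mathbb E\big[(d_H(X,D_{n-1})-d_H(X,y))_+\big].\tag{4}$$

Add (4) over the $n$ pairs $(t,y)=(1,y_1),\dots,(n-1,y_{n-1}),(n-1,y_n)$. The left side telescopes. The terms on the right are nonnegative, so for each value of $X$ we may keep only one whose $y_j$ is nearest to $X$:

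$$(a_1-a_n)+(a_{n-1}-a_n)\ \ge\ \mathbb E\Big[d_H(X,D_{n-1})-\min_jd_H(X,y_j)\Big]=a_{n-1}-\mathtt{AC}_n^*.$$

Cancelling $a_{n-1}$ leaves $2a_n\le a_1+\mathtt{AC}_n^*$. Since $a_1=\mathtt{AC}_1^*$, this is the lower bound. ∎

**Proof of Proposition A.1.** The case $n=1$ is trivial. For $n\ge2$, put $a_t=\mathbb E[\mathtt{AC}(D_t)]$. Let $X$ and $Z$ be uniform on $\mathcal X$, independent of each other and of the algorithm.

Each step does at least as well as its first candidate. Given $D_t$, that candidate has the same law as $y\oplus Z$, for any fixed $y$. Hence (4) holds with $y\oplus Z$ in place of $y$, where the expectation is now over all the randomness. Summing over the same $n$ pairs gives

$$a_1+a_{n-1}-2a_n\ \ge\ a_{n-1}-\mathbb E\Big[\min_jd_H(X,y_j\oplus Z)\Big]=a_{n-1}-\mathtt{AC}_n^*,$$

because $d_H(X,y_j\oplus Z)=d_H(X\oplus Z,y_j)$ and $X\oplus Z$ is uniform. Cancelling $a_{n-1}$ and using $a_1=\mathtt{AC}_1^*$ completes the proof. ∎
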